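\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[FLL balls with a random center and growing radius]{On the size of the fixed-length Levenshtein balls with a random center and growing radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fixed-length Levenshtein (FLL) ball $L_t(\x)$ consists of the words obtained from $\x\in\Zm^n$ by $t$ deletions and $t$ insertions. For a uniformly random center, its size is known to be concentrated when $t=1$ (Wang and Wang) and $t=2$ (He and Ye). We fix $m\ge2$ and let the radius vary. For every $1\le t\le n$, we prove a Gaussian tail bound for $\ln|L_t(\x)|$ at scale $t/\sqrt n$, valid for deviations up to $t$. For $t=o(n)$, we prove that $\ln|L_t(\x)|$ is asymptotically normal with variance $(1+o(1))t^2/((m-1)n)$, and we find the exact exponent of its moderate deviations. It follows that, among radii $t=o(n)$, the ratio of $|L_t(\x)|$ to its mean tends to one in probability exactly when $t=o(\sqrt n)$.
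\end{abstract}

\maketitle

\section{Introduction}

Two words of length $n$ are at \emph{fixed-length Levenshtein} (FLL) distance at most $t$ if they have a common subsequence of length $n-t$. This metric underlies the theory of codes correcting deletions and insertions, which began with Levenshtein~\cite{Lev}. In contrast to a Hamming ball, the ball $L_t(\x)$ of radius $t$ around $\x\in\Zm^n$ has a size that depends on its center. It is also hard to count, since many different sequences of edits can produce the same word.

Sala and Dolecek~\cite{SD} expressed $|L_1(\x)|$ through the runs and the alternating segments of $\x$, and gave an upper bound for larger radii. Bar-Lev, Etzion and Yaakobi~\cite{BEY} computed the extreme values and the mean of $|L_1(\x)|$. Wang and Wang~\cite{WW} then studied its distribution for a uniformly random $\x$. For $n>3$, $m\ge3$ and $\gamma>0$, they showed that
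\begin{equation}\label{eq:WW}
\Pr\Big(\pm\big(|L_1(\x)|-\E|L_1(\x)|\big)\ge \gamma\big(m+\tfrac1m\big)n\sqrt{n-1}\Big)\le e^{-\gamma^2/2}.
\end{equation}
For $m=2$, they obtained the bound $e^{-2\gamma^2}$ for a deviation of $\gamma n\sqrt{n-1}$. They asked for sharper bounds and for the distribution at larger radii, where they expected stronger concentration. He and Ye~\cite{HY} proved concentration for radius two, and Xi, Sun and Ge~\cite{XSG} did so for burst balls of radius one. We know of no earlier Gaussian tail bound or limit law for $t\ge3$.

In this paper, $m\ge2$ is fixed and $\x$ is uniformly random. We show that, for all $1\le t\le n$ and $0\le\lambda\le\sqrt n$, the probability that $\ln|L_t(\x)|$ is at least $\lambda t/\sqrt n$ away from its mean is at most $Ce^{-c\lambda^2}$, where $c,C>0$ depend only on $m$ (Theorem~\ref{thm:all}). For $t=o(n)$, we determine the asymptotic variance, prove a central limit theorem, and find the exact tail exponent when $\lambda\to\infty$ and $\lambda=o(\sqrt n)$ (Theorem~\ref{thm:sharp}). Consequently, $|L_t(\x)|$ is asymptotically normal for $t=o(\sqrt n)$, asymptotically lognormal when $t/\sqrt n$ has a positive finite limit, and typically negligible compared with its mean for $\sqrt n\ll t\ll n$ (Corollary~\ref{cor:size}). Thus, in the sublinear range, concentration becomes weaker as $t$ grows. For $t=1$, $\gamma\to\infty$ and $\gamma=o(\sqrt n)$, the true exponent in Eq.~\eqref{eq:WW} is larger by a factor exceeding ten for every $m\ge3$, while the binary exponent of~\cite{WW} is asymptotically exact (Remark~\ref{rem:compare}).

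As in~\cite{WW}, we use a Doob martingale. Since no formula for $|L_t(\x)|$ is available, we bound its increments by comparing directly the balls around two words that differ in a short window. The comparison uses a variant of the self-edit distance of Cassis, Kociumaka and Wellnitz~\cite{CKW}, and their observation that two disjoint cheap alignments force a word to be repetitive. A related principle, that isolated edits of a non-repeating word can be read off from the result, was used at constant distance by Alon, Bourla, Graham, He and Kravitz~\cite{ABGHK}. A transition from normal to lognormal behavior was found by Janson and Szpankowski~\cite{JS} for a different quantity, the number of occurrences of a pattern as a subsequence.

Section~\ref{sec:prelim} introduces edit scripts and repetitive words. Section~\ref{sec:main} carries out the comparison and proves the main results. Section~\ref{sec:concl} lists what remains open, and Appendix~\ref{app} contains the proof of an auxiliary lemma.

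\section{Preliminaries}\label{sec:prelim}

Fix $m\ge2$ and let $\Zm=\{0,\dots,m-1\}$. The positive constants $c,C$, which may change from line to line, and the constants implied by $O(\cdot)$ depend only on $m$ unless stated otherwise. Intervals consist of integers. A \emph{factor} of $\x$ is a word $\x_{[i,j]}=x_i\cdots x_j$. A \emph{run} is a maximal constant factor, and $\rho(\x)$ is the number of runs.

\begin{definition}[FLL ball]
For $\x\in\Zm^n$, let $L_t(\x)$ be the set of $\y\in\Zm^n$ that have a common subsequence with $\x$ of length at least $n-t$.
\end{definition}

For $1\le t\le n$ and uniformly random $\x\in\Zm^n$, we write
\[
p=1-\frac1m,\qquad \delta=\frac tn,\qquad \mu=\E\ln|L_t(\x)|,\qquad \sigma=\frac{t}{\sqrt{(m-1)n}}.
\]
It is classical (see~\cite{Lev,BEY}) that $\x$ has at most $\binom{\rho(\x)+t-1}{t}$ subsequences of length $n-t$, and that each of them has exactly $\sum_{i\le t}\binom ni(m-1)^i\le (m-1)^t\binom{n+t}t$ supersequences of length $n$. Hence
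\begin{equation}\label{eq:upper}
|L_t(\x)|\le \frac{\big((m-1)(\rho(\x)+t)(n+t)\big)^t}{(t!)^2}.
\end{equation}
We also have the crude bound $|L_t(\x)|\le\binom nt^2m^t\le(mn^2)^t$.

The variable $\rho(\x)-1$ is binomial with parameters $n-1$ and $p$. Therefore
\[
S=\frac{\rho(\x)-\E\rho(\x)}{\sqrt{np(1-p)}}
\]
satisfies Hoeffding's bound $\Pr(|S|\ge\lambda)\le2e^{-c\lambda^2}$ and converges in distribution to $\mathcal N(0,1)$. By the moderate deviation principle~\cite[Theorem 3.7.1]{DZ},
\begin{equation}\label{eq:mdp}
\Pr(\pm S\ge\lambda)=e^{-(1+o(1))\lambda^2/2}\qquad\text{if }\lambda\to\infty\text{ and }\lambda=o(\sqrt n).
\end{equation}
We will also use the following \emph{covering fact}: a finite family of intervals has a disjoint subfamily covering at least half of its union. Indeed, one can order a minimal subcover from left to right and take either its odd or its even members.

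\begin{definition}[Self-distance]
The self-distance $\sd(\bu)$ of a word $\bu$ of length $r$ is the least $k$ for which there are positions $i_1<\dots<i_{r-k}$ and $j_1<\dots<j_{r-k}$ with $i_g<j_g$ and $u_{i_g}=u_{j_g}$ for all $g$. A nonempty word of length $r$ is \emph{repetitive} if its self-distance is at most $r/100$.
\end{definition}

A factor of $\bu$ has self-distance at most $\sd(\bu)$. For a prefix, keep the pairs whose $j_g$ lies in it, and for a suffix, keep the pairs whose $i_g$ lies in it.

A \emph{script} on $\x\in\Zm^n$ is a sequence of operations $\mathsf M$ (read the next symbol and output it), $\mathsf D$ (read the next symbol and discard it) and $\mathsf I_\xi$ (output $\xi\in\Zm$) that reads exactly $n$ symbols. The same script can be run on any word of length $n$. The deletions $\mathsf D$ and the insertions $\mathsf I_\xi$ are its \emph{edits}. The \emph{location} of an edit is the number of symbols read before it. A script has \emph{type} $(d,s)$ if it has $d$ deletions and $s$ insertions.

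A script is \emph{optimal} if no script with the same output has fewer edits. Optimal scripts with the same output have the same type. The lexicographically least of them, for an order of the operations in which $\mathsf M$ comes first, is called \emph{canonical}. Let $N_{\x}(d,s)$ be the number of canonical scripts of type $(d,s)$ on $\x$. Then
\begin{equation}\label{eq:spheres}
|L_t(\x)|=\sum_{k=0}^tN_{\x}(k,k).
\end{equation}
An edit located at $i$ is \emph{movable} if it is followed by $\mathsf M$ and is either an insertion of $x_{i+1}$ or a deletion with $x_{i+1}=x_{i+2}$.

A script $\omega$ traces a lattice path from $(0,0)$, in which $\mathsf M$, $\mathsf D$ and $\mathsf I_\xi$ are the steps $(1,1)$, $(1,0)$ and $(0,1)$. Let $\omega^*$ be the canonical script with the same output. Between two consecutive common points, their paths either take the same single step or have no step in common. In the second case we call this stretch an \emph{excursion} of $\omega$. If it goes from $(i,j)$ to $(i',j')$, its \emph{range} is $[i,i']$. A script is canonical if and only if it has no excursion.

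\begin{example}
On $\x=0110$, both $\mathsf{MDMM}$ and $\mathsf{MMDM}$ output $010$, and the second is canonical. The first has a movable deletion located at $1$, and one excursion, with range $[1,3]$.
\end{example}

The inequality in part (iii) of the next lemma adapts~\cite[Lemma 4.3]{CKW}.

\begin{lemma}\label{lem:scripts}
\begin{enumerate}
\item[(i)] A block of consecutive operations of an optimal (canonical) script is optimal (canonical) on the factor that it reads. A canonical script has no movable edit.
\item[(ii)] Undoing some edits of an optimal script, that is, dropping insertions and replacing $\mathsf D$ by $\mathsf M$, gives an optimal script.
\item[(iii)] Suppose that $\omega$ has $k$ edits on an excursion with range $[i,i']$. Then $k\ge\max\{1,\sd(\x_{[i+1,i']})\}$. If $k=1$, the edit is movable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replacing a block by a better one improves the whole script. Exchanging a movable edit with the following $\mathsf M$ preserves the output and gives a lexicographically smaller script.

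(ii) If $k$ edits are undone, the old output is obtained from the new one by $k$ insertions and deletions. So a cheaper script for the new output would yield a cheaper script for the old one.

(iii) Let the blocks of $\omega$ and $\omega^*$ on the excursion have types $(d,s)$ and $(d^*,s^*)$. We have $d^*-s^*=d-s$, and $d^*+s^*\le d+s$ by (i), so $s^*\le s$. If $k=0$, the blocks would coincide. Next, at least $i'-i-d-s^*\ge i'-i-k$ output symbols are copied from $\x$ by both blocks. Each such symbol gives two positions of $\x_{[i+1,i']}$ carrying equal symbols. The paths can meet only at lattice points, so inside the excursion one stays strictly on one side of the other. Thus the two positions always come in the same strict order, and $\sd(\x_{[i+1,i']})\le k$.

If $k=1$, each block has one edit, and these edits are of the same kind. The blocks begin with different steps, and that of $\omega^*$ is lexicographically smaller. Hence it begins with $\mathsf M$, while the block of $\omega$ begins with its edit followed by $\mathsf M$. The first output symbol of both blocks is $x_{i+1}$, so the edit is movable.
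\end{proof}

Our martingale will expose the word in blocks given by the following lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:random}
Let $\x\in\Zm^n$ be uniformly random, and expose it from left to right.
\begin{enumerate}
\item[(i)] A given factor of length $r$ is repetitive with probability at most $3e^{-r/15}$.
\item[(ii)] There are stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_n=n$ with the following properties. If $\tau_k<n$, no repetitive factor of length at least $27$ ends at position $\tau_k$. Moreover, if $\F_k$ is the $\sigma$-field generated by $\x_{[1,\tau_k]}$, then $\Pr(\tau_{k+1}-\tau_k>j\mid\F_k)\le(7/8)^j$ for all integers $j\ge0$.
\end{enumerate}
\end{lemma}

\section{The size distribution of the FLL balls with growing radius}\label{sec:main}

We first describe canonical scripts near a window. We then bound the effect of changing $\x$ inside the window, for small and for large radii in turn, and finally pass to the distribution.

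\subsection{Scripts near a window}

A \emph{window} is a triple of integers $(a,b,K)$ with $0\le a\le b\le n$ and $K\ge\max\{b-a,400\}$. It is \emph{guarded} in $\x$ if no repetitive factor of length at least $K$ ends at position $a$ or starts at position $b+1$. Two words $\x,\x'\in\Zm^n$, possibly equal, are \emph{$K$-neighbors} through this window if they agree outside the positions $a+1,\dots,b$ and the window is guarded in one of them, hence in both.

Fix a window. An edit is \emph{central} if its step has an endpoint with first coordinate in $[a,b]$. Thus the central edits are the insertions located in $[a,b]$ and the deletions located in $[a-1,b]$. Put $J_r=[a-r,b+r]$. For a script $\omega$, let $R(\omega)$ be the least integer $R\ge K$ such that, for every $r>R$, at most $r/200$ non-central edits of $\omega$ are located in $J_r$. The \emph{cluster} of $\omega$ is the list of all its edits located in $J_{R(\omega)}$, together with their locations. Let $h(\omega)$ be the number of these edits. By minimality,
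\begin{equation}\label{eq:big}
R(\omega)>K\quad\Longrightarrow\quad h(\omega)>R(\omega)/200>2.
\end{equation}

A \emph{slot} of $\x$ is a deletion of the last symbol of a run, or an insertion $\mathsf I_\xi$ located at $i$, where $i=n$ or $\xi\ne x_{i+1}$. There are $\rho(\x)$ deletion slots. If $h(\omega)\le1$, a central edit of $\omega$ is followed by $\mathsf M$ or ends the script, so it is a slot if and only if it is not movable.

\begin{lemma}\label{lem:local}
Let $\x,\x'$ be neighbors through $(a,b,K)$.
\begin{enumerate}
\item[(i)] If $h(\omega)\le1$, then every excursion of $\omega$ on $\x$ whose range meets $[a,b]$ contains exactly one edit of $\omega$, which is movable and located in $J_K$. In particular, there is no such excursion if $h(\omega)=0$.
\item[(ii)] Let $\omega,\omega'$ have the same non-central edits, with $h(\omega),h(\omega')\le1$. Suppose that $\omega$ is canonical on $\x$ and that the central edit of $\omega'$, if any, is a slot of $\x'$. Then $\omega'$ is canonical on $\x'$.
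\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Eq.~\eqref{eq:big}, $R(\omega)=K$. Let the range be $[i,i']$ and put $r=\max\{a-i,i'-b\}$. Suppose that $r>K$. Then $\x_{[i+1,i']}$ contains a factor of length $r$ that ends at $a$ or starts at $b+1$. This factor is not repetitive, so by Lemma~\ref{lem:scripts}(iii) the excursion has more than $r/100$ edits. But they are all located in $J_r$, which holds at most $r/200+1\le r/100$ edits. This contradiction shows that the range lies in $J_K$. Hence the excursion has at most one edit, and Lemma~\ref{lem:scripts}(iii) gives the claim.

(ii) Suppose that $\omega'$ has an excursion on $\x'$. The block of $\omega'$ on it is not canonical. If the range misses $[a,b]$, this block is also a block of $\omega$ and reads the same symbols in both words, contrary to Lemma~\ref{lem:scripts}(i). So the range meets $[a,b]$, and by (i) some edit of $\omega'$ located in $J_K$ is movable on $\x'$. By hypothesis this edit is not central, so it belongs to $\omega$ as well. Then neither script has a central edit, and $\omega=\omega'$. Whether a non-central edit is movable does not depend on the symbols in positions $a+1,\dots,b$. Thus $\omega$ has a movable edit on $\x$, a contradiction.
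\end{proof}

\subsection{The case of small radius}

Let $\varepsilon_0>0$ be a sufficiently small constant depending only on $m$. Throughout this subsection, $\varepsilon$ is a parameter with
\begin{equation}\label{eq:eps}
\sqrt\delta\le\varepsilon\le\varepsilon_0,
\end{equation}
and no constant depends on it. Put $K_\varepsilon=\lceil60\ln(1/\varepsilon)\rceil\ge400$, and note that $\delta K_\varepsilon^2=O(\varepsilon)$ and $\varepsilon n\ge1/\varepsilon$. Let $B(\x)$ be the set of positions covered by repetitive factors of length at least $K_\varepsilon$. We call $\x$ \emph{typical} if
\[
|\rho(\x)-pn|\le\varepsilon n\qquad\text{and}\qquad|B(\x)|\le\varepsilon n.
\]

\begin{lemma}\label{lem:typical}
A uniformly random word is typical with probability at least $1-3e^{-c\varepsilon^2n}$.
\end{lemma}

\begin{proof}
Hoeffding's bound handles the first condition. If $|B(\x)|>\varepsilon n$, the covering fact gives disjoint repetitive factors, each of length at least $K_\varepsilon$, with total length exceeding $\varepsilon n/2$. Disjoint factors are independent. By Lemma~\ref{lem:random}(i) and a union bound over their starting positions and lengths, the probability of this event is at most
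\[
e^{-\varepsilon n/60}\Big(1+\sum_{r\ge K_\varepsilon}3e^{-r/30}\Big)^n\le e^{-\varepsilon n/60+100\varepsilon^2n}\le e^{-\varepsilon n/120}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:add}
If $\x$ is typical and $0\le d,s\le t$, then
\begin{align*}
(d+1)N_{\x}(d+1,s)&\ge(1-C\varepsilon)\,pn\,N_{\x}(d,s),\\
(s+1)N_{\x}(d,s+1)&\ge(1-C\varepsilon)(m-1)n\,N_{\x}(d,s).
\end{align*}
\end{lemma}

\begin{proof}
Let $\omega$ be canonical of type $(d,s)$. Call a location $i$ \emph{free} if the window $(i,i,K_\varepsilon)$ is guarded and $h(\omega)=0$ for this window. If $i$ is not free, one of the following holds.
\begin{itemize}
\item Position $i$ or $i+1$ lies in $B(\x)$. This accounts for at most $2\varepsilon n$ locations.
\item An edit is located within distance $K_\varepsilon$ of $i$. This accounts for at most $2t(2K_\varepsilon+1)$ locations.
\item For some $r>K_\varepsilon$, the interval $[i-r,i+r]$ holds more than $r/200$ edits. Disjoint intervals of this kind have total size at most $600\cdot2t$, so by the covering fact this accounts for $O(t)$ locations.
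\end{itemize}
Thus all but $O(\varepsilon n)$ locations are free. By Lemma~\ref{lem:local}(ii), adding to $\omega$ a slot at a free location gives a canonical script. There are at least $(1-C\varepsilon)pn$ such deletion slots and at least $(1-C\varepsilon)(m-1)n$ such insertion slots. A script of type $(d+1,s)$ arises in at most $d+1$ ways, and one of type $(d,s+1)$ in at most $s+1$ ways.
\end{proof}

Since $(1-C\varepsilon)p\ge1/4$, a typical word satisfies
\begin{equation}\label{eq:down}
N_{\x}(d-d',s-s')\le(4\delta)^{d'+s'}N_{\x}(d,s)
\end{equation}
whenever $0\le d'\le d\le t$ and $0\le s'\le s\le t$. In particular, by Eq.~\eqref{eq:spheres},
\begin{equation}\label{eq:shell}
\ln|L_t(\x)|=\ln N_{\x}(t,t)+O(\delta^2).
\end{equation}
The next lemma shows that edits do not accumulate near any guarded window.

\begin{lemma}\label{lem:erase}
Let $\x,\x'$ be typical words that are neighbors through $(a,b,K)$. Let $0\le d,s\le t$, and let $\Omega$ be the set of canonical scripts of type $(d,s)$ on $\x$.
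\begin{enumerate}
\item[(i)] Prescribe the value of $R$ and a cluster with $d'\le d$ deletions and $s'\le s$ insertions. At most $N_{\x'}(d-d',s-s')$ scripts in $\Omega$ have these data.
\item[(ii)] $\sum_{\omega\in\Omega}2^{h(\omega)}\le e^{C\delta K}N_{\x'}(d,s)$.
\item[(iii)] For $j=1,2$, at most $C(\delta K)^jN_{\x}(d,s)$ scripts in $\Omega$ have $h(\omega)\ge j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Undo the cluster of $\omega$ to obtain $\omega^\circ$. Then $h(\omega^\circ)=0$, and $\omega^\circ$ is optimal on $\x$ by Lemma~\ref{lem:scripts}(ii). Run $\omega^\circ$ on $\x'$, and let $\y'$ be the output. By Lemma~\ref{lem:local}(i), the range of each of its excursions misses $[a,b]$. The block of $\omega^\circ$ on such an excursion reads only symbols common to $\x$ and $\x'$, so it is optimal. Hence $\omega^\circ$ is optimal on $\x'$, and there are at most $N_{\x'}(d-d',s-s')$ possibilities for $\y'$.

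It remains to recover $\omega$ from $\y'$. The path of $\omega^\circ$ has exactly one point with first coordinate $a$. Since no excursion has $a$ in its range, this is also the only such point on the canonical path for $\x'$ and $\y'$. So $\y'$ determines this point. As $\omega^\circ$ has no edit located in $J_R$, the point identifies the factor of $\y'$ produced by the operations located in $J_R$. Replace that factor by what these operations produce on $\x$ when the prescribed cluster is restored. The result is the output of $\omega$ on $\x$, which determines $\omega$.

(ii) Let $A_{r,k}$ be the number of possible clusters with $R=r$ and $k$ edits. The interval $J_r$ has at most $4r$ locations, and each carries a string of insertions followed by at most one deletion. Hence
\begin{equation}\label{eq:gf}
\sum_kA_{r,k}w^k\le\Big(\frac{1+w}{1-mw}\Big)^{4r}\le e^{12mrw}\qquad\text{for }0\le w\le\frac1{2m}.
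\end{equation}
By (i) and Eq.~\eqref{eq:down}, the scripts with $R=r$ and $h=k$ contribute at most $A_{r,k}(8\delta)^k$ to $\sum_\omega2^{h(\omega)}/N_{\x'}(d,s)$. By Eq.~\eqref{eq:big}, and by Eq.~\eqref{eq:gf} with $w=1/(2m)$, the total contribution of $r>K$ is at most
\begin{equation}\label{eq:far}
\sum_{r>K}(16m\delta)^{r/200}e^{6r}\le C\delta^2.
\end{equation}
Here we used that $K\ge400$ and that $\delta\le\varepsilon_0^2$ is small. By Eq.~\eqref{eq:gf}, the contribution of $r=K$ is at most $e^{96m\delta K}$. This proves (ii).

(iii) The claim is trivial if $\delta K>1/(16m)$. Otherwise, take $\x'=\x$ above and use Eq.~\eqref{eq:gf} with $w=1/(2mK)\ge8\delta$. This gives $\sum_{k\ge j}A_{K,k}(8\delta)^k\le e^6(16m\delta K)^j$. Adding Eq.~\eqref{eq:far} proves (iii).
\end{proof}

\begin{lemma}\label{lem:ratio}
If $\x$ is typical, then
\[
\theta:=\frac{N_{\x}(t-1,t)}{N_{\x}(t,t)}=(1+O(\varepsilon))\frac\delta p.
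\]
\end{lemma}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:add}. For the lower bound, choose a canonical script $\omega$ of type $(t,t)$ uniformly at random, and count its $t$ deletions by location.

Suppose that neither position $i$ nor $i+1$ lies in $B(\x)$. Then $(i,i,K_\varepsilon)$ is guarded. If $\omega$ has a deletion located at $i$, then either $h(\omega)\ge2$, or this deletion is a slot and forms the whole cluster. By Lemma~\ref{lem:erase}(iii) and (i), these events have probability at most $C\delta^2K_\varepsilon^2$ and $\theta$, respectively. So these locations carry at most $\rho(\x)\theta+Cn\delta^2K_\varepsilon^2$ deletions on average.

Every other location lies in $[a,b]$ for some maximal interval $[a+1,b]$ of $B(\x)$. Here $b-a\ge K_\varepsilon$, and $(a,b,b-a)$ is guarded by maximality. By Lemma~\ref{lem:erase}(ii) and Jensen's inequality, $[a,b]$ carries at most $C\delta(b-a)$ edits on average. Altogether,
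\[
t\le\rho(\x)\theta+Cn\delta^2K_\varepsilon^2+C\delta|B(\x)|\le(p+\varepsilon)n\theta+C\varepsilon t.\qedhere
\]
\end{proof}

We can now show that, to first order, a local change affects the ball only through the number of runs. Define
\[
f(\x)=\ln|L_t(\x)|-\frac\delta p\,\rho(\x).
\]

\begin{lemma}\label{lem:diff}
If $\x,\x'$ are typical $K$-neighbors, then
\[
|f(\x)-f(\x')|\le C\delta\min\{K,\varepsilon K^2\}.
\]
\end{lemma}

\begin{proof}
Write $N=N_{\x}(t,t)$, $N'=N_{\x'}(t,t)$ and $\Delta=\rho(\x)-\rho(\x')$, so that $|\Delta|\le K+1$. Lemma~\ref{lem:erase}(ii), used in both directions, gives $|\ln N-\ln N'|\le C\delta K$. With Eq.~\eqref{eq:shell}, this proves the bound $C\delta K$. Since $\varepsilon\ge\delta$, it remains to treat the case in which $\delta K$ is below a small constant.

Consider canonical scripts on $\x$. Let $P$ be the number of those of type $(t,t)$ with $h\le1$ and no central edit. Let $P_{\mathsf D}$ and $P_{\mathsf I}$ be the numbers of those with $h=0$ of types $(t-1,t)$ and $(t,t-1)$. By Lemma~\ref{lem:local}(ii), these three numbers are the same for $\x'$. By the same lemma, undoing the central edit is a bijection from the canonical scripts with $h=1$ and a central edit to the pairs consisting of a canonical script with $h=0$ and a central slot. So the number of canonical scripts of type $(t,t)$ with $h\le1$ is exactly
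\[
P+u(\x)P_{\mathsf D}+vP_{\mathsf I},
\]
where $u(\x)$ and $v$ count the central deletion slots and the central insertion slots. The number $v$ does not depend on the word. The two words have the same non-central deletion slots, so $u(\x)-u(\x')=\Delta$.

Subtracting the two counts and applying Lemma~\ref{lem:erase}(iii) with $j=2$ to each word, we get
\[
\big(1+O(\delta^2K^2)\big)N-\big(1+O(\delta^2K^2)\big)N'=\Delta P_{\mathsf D}.
\]
Lemma~\ref{lem:erase}(iii) with $j=1$ and Lemma~\ref{lem:ratio} give $P_{\mathsf D}=(1+O(\varepsilon+\delta K))\delta N/p$. Dividing by $N$ and taking logarithms, we obtain
\[
\ln N-\ln N'=\frac\delta p\,\Delta+O(\varepsilon\delta K+\delta^2K^2).
\]
The claim follows from Eq.~\eqref{eq:shell} and $\delta\le\varepsilon$.
\end{proof}

\subsection{The case of large radius}

When $t$ is linear in $n$, a cruder comparison suffices.

\begin{lemma}\label{lem:large}
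There is a set $G\subseteq\Zm^n$ with $\Pr(\x\notin G)\le Ce^{-cn}$ such that, for all $t\ge\varepsilon_0^2n$ and all $K$-neighbors $\x,\x'\in G$,
\[
\big|\ln|L_t(\x)|-\ln|L_t(\x')|\big|\le CK.
\]
\end{lemma}

\begin{proof}
Let $G$ consist of the words with no family of at most $\eta n$ disjoint factors, each omitting some symbol, of total length at least $\varepsilon_0^2n$. If $\eta=\eta(m)>0$ is small enough, then
\[
\Pr(\x\notin G)\le\sum_{j\le\eta n}\binom nj^2m^jp^{\varepsilon_0^2n}\le Ce^{-cn}.
\]
Since $L_t(\x')\subseteq L_{t+K}(\x)$, it suffices to prove $|L_{t+1}(\x)|\le C|L_t(\x)|$ for $\x\in G$ and $\varepsilon_0^2n\le t<n$.

For each $\y\in L_{t+1}(\x)$, fix a common subsequence $\z$ of length $n-t-1$ and an embedding of $\z$ in $\y$. Take the leftmost embedding of $\z$ in $\x$. Delete one of the $t+1$ unused symbols of $\y$, say $y_j$, and continue as follows.

If the embedding in $\x$ does not use position $n$, append $x_n$. This gives a word $\y'\in L_t(\x)$, and the triple $(\y',j,y_j)$ determines $\y$. So there are at most $mn|L_t(\x)|/(t+1)$ such words $\y$.

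Otherwise, the unused positions of $\x$ form gaps of total length $t+1$, and the gap just before $z_g$ omits the symbol $z_g$. Since $\x\in G$, more than $\eta n$ gaps are nonempty. Choose one of them, and insert its first symbol just before the corresponding $z_g$ in the shortened word, say at position $j'$. Again we get $\y'\in L_t(\x)$. Different gaps give different $j'$, and $(\y',j,y_j,j')$ determines $\y$. So there are at most $mn^2|L_t(\x)|/((t+1)\eta n)$ such words $\y$. Both bounds are at most $C|L_t(\x)|$.
\end{proof}

\subsection{Concentration and limit laws}

From now on, $\x$ is uniformly random in $\Zm^n$. The following lemma takes the place of Azuma's inequality.

\begin{lemma}\label{lem:mart}
Let $g:\Zm^n\to\mathbb R$ satisfy $|g|=O(n)$, and let $G\subseteq\Zm^n$, $\alpha>0$ and $0<\varepsilon\le1$. Suppose that, for every $K$, the values of $g$ at any two $K$-neighbors in $G$ differ by at most $\alpha\min\{K,\varepsilon K^2\}$. Then $g(\x)-\E g(\x)=M+Y$, where
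\[
\E M^2\le C\varepsilon^2\alpha^2n,\qquad \E Y^2\le Cn^4\Pr(\x\notin G),
\]
and, for all $v>0$,
\[
\Pr(|M|\ge v)\le2\exp\Big(-c\min\Big\{\frac{v^2}{\varepsilon^2\alpha^2n},\frac v\alpha\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Take the stopping times of Lemma~\ref{lem:random}. For $0\le k<n$, let $\x^{(k)}$ be obtained from $\x$ by resampling the positions $\tau_k+1,\dots,\tau_{k+1}$ independently. Given $\F_{k+1}$, it is a uniformly random continuation of $\x_{[1,\tau_k]}$. In particular, $\x^{(k)}$ is uniform, and
\[
\E[g(\x)\mid\F_{k+1}]-\E[g(\x)\mid\F_k]=\E[g(\x)-g(\x^{(k)})\mid\F_{k+1}].
\]
Write $g(\x)-g(\x^{(k)})=U_k+U_k'$, where $U_k$ equals this difference if both words lie in $G$ and is zero otherwise. Put
\[
M=\sum_{k<n}\big(\E[U_k\mid\F_{k+1}]-\E[U_k\mid\F_k]\big),
\]
and define $Y$ in the same way from $U_k'$. Since $\E[U_k+U'_k\mid\F_k]=0$, we have $g(\x)-\E g(\x)=M+Y$. Also, $\E (U_k')^2\le Cn^2\Pr(\x\notin G)$, which gives the bound on $\E Y^2$.

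If $\tau_k=n$, then $U_k=0$. Otherwise, let $K$ be the least integer for which $(\tau_k,\tau_{k+1},K)$ is a guarded window. Lemma~\ref{lem:random}(ii) controls the left side and the length of this window. The symbols after $\tau_{k+1}$ are uniform given $\F_{k+1}$, so Lemma~\ref{lem:random}(i) controls the right side. Hence $\Pr(K>j\mid\F_k)\le Ce^{-cj}$.

It follows that $|\E[U_k\mid\F_k]|\le C\alpha\varepsilon$. Thus $W=U_k-\E[U_k\mid\F_k]$ satisfies $|W|\le C\alpha\min\{K,\varepsilon K^2\}$, and $\E[W^2\mid\F_k]\le C\varepsilon^2\alpha^2$. Using $e^w\le1+w+w^2e^{|w|}$, we obtain, for $|u|\le c/\alpha$ with $c$ small enough,
\[
\E[e^{uW}\mid\F_k]\le1+Cu^2\alpha^2\varepsilon^2\,\E\big[K^4e^{C|u|\alpha K}\mid\F_k\big]\le e^{Cu^2\alpha^2\varepsilon^2}.
\]
By Jensen's inequality, both conditional bounds also hold for $\E[W\mid\F_{k+1}]$, which is the $k$-th martingale difference in $M$. This gives the bound on $\E M^2$, and $\E e^{uM}\le e^{Cu^2\alpha^2\varepsilon^2n}$ for $|u|\le c/\alpha$. The tail bound follows from Markov's inequality by optimizing over $u$.
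\end{proof}

Put $Z=(\ln|L_t(\x)|-\mu)/\sigma$. Under Eq.~\eqref{eq:eps}, Lemmas~\ref{lem:typical} and~\ref{lem:diff} allow us to apply Lemma~\ref{lem:mart} to $f$ and the set of typical words, with $\alpha=C\delta$. Note that $\sigma=(\delta/p)\sqrt{np(1-p)}$ and $\sigma^2\ge c/n$. Dividing by $\sigma$ and applying Chebyshev's inequality to $Y$, we obtain
\begin{equation}\label{eq:L2}
\E(Z-S)^2\le C\varepsilon^2+Cn^5e^{-c\varepsilon^2n},
\end{equation}
and, for $v\ge1$,
\begin{equation}\label{eq:tail}
\Pr(|Z-S|\ge v)\le2e^{-c\min\{v^2/\varepsilon^2,\;v\sqrt n\}}+Cn^5e^{-c\varepsilon^2n}.
\end{equation}

\begin{theorem}\label{thm:all}
For every $m\ge2$ there are $c,C>0$ with the following property. Let $1\le t\le n$ and let $\x\in\Zm^n$ be uniformly random. Then, for $0\le\lambda\le\sqrt n$,
\[
\Pr\Big(\big|\ln|L_t(\x)|-\E\ln|L_t(\x)|\big|\ge\frac{\lambda t}{\sqrt n}\Big)\le Ce^{-c\lambda^2}.
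\]
\end{theorem}

\begin{proof}
We may assume that $\lambda\ge2$. Since $\lambda\le\sqrt n$, we have $\lambda\sqrt n\ge\lambda^2$, and any term of the form $Cn^5e^{-cn}$ is at most $Ce^{-c\lambda^2}$ after a change of constants.

If $t\le\varepsilon_0^2n$, the event implies $|Z|\ge\lambda$, so $|S|\ge\lambda/2$ or $|Z-S|\ge\lambda/2$. Apply Hoeffding's bound and Eq.~\eqref{eq:tail} with $\varepsilon=\varepsilon_0$.

If $t>\varepsilon_0^2n$, apply Lemma~\ref{lem:mart} to $\ln|L_t(\x)|$ and the set $G$ of Lemma~\ref{lem:large}, with $\alpha=C$ and $\varepsilon=1$. The event implies that $|M|$ or $|Y|$ is at least $\varepsilon_0^2\lambda\sqrt n/2$. This has probability at most $2e^{-c\lambda^2}+Cn^3e^{-cn}$.
\end{proof}

For sublinear radii, the scale $t/\sqrt n$ is the true one, and the constants can be identified.

\begin{theorem}\label{thm:sharp}
Fix $m\ge2$, let $n\to\infty$ with $1\le t=o(n)$, and let $\x\in\Zm^n$ be uniformly random.
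\begin{enumerate}
\item[(i)] We have
\begin{align*}
\E\ln|L_t(\x)|&=\ln\frac{(m-1)^{2t}n^{2t}}{m^t(t!)^2}+o(t),\\
\Var\ln|L_t(\x)|&=(1+o(1))\frac{t^2}{(m-1)n}.
\end{align*}
\item[(ii)] The variable $Z=(\ln|L_t(\x)|-\mu)/\sigma$ converges in distribution to $\mathcal N(0,1)$.
\item[(iii)] If $\lambda\to\infty$ and $\lambda=o(\sqrt n)$, then, for either sign,
\[
\Pr\Big(\pm\big(\ln|L_t(\x)|-\mu\big)\ge\frac{\lambda t}{\sqrt{(m-1)n}}\Big)=e^{-(1+o(1))\lambda^2/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\lambda=1$ for (i) and (ii), and take $\varepsilon=\max\{\sqrt\delta,(\lambda^2/n)^{1/4}\}$. Then $\varepsilon\to0$, so Eq.~\eqref{eq:eps} holds for large $n$. Moreover, $\varepsilon^2n\ge\lambda\sqrt n$, so $\lambda^2+\ln n=o(\varepsilon^2n)$.

By Eq.~\eqref{eq:L2}, $\E(Z-S)^2\to0$. This proves (ii) and the variance formula. For typical $\x$, apply Lemma~\ref{lem:add} a total of $2t$ times, starting from $N_{\x}(0,0)=1$. Together with Eq.~\eqref{eq:upper}, this gives
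\[
\ln|L_t(\x)|=\ln\frac{(p(m-1)n^2)^t}{(t!)^2}+O(\varepsilon t).
\]
By Lemma~\ref{lem:typical}, the other words change the mean by $O(ne^{-c\sqrt n})$. This completes (i).

For (iii), fix $0<\eta<1$. By Eq.~\eqref{eq:tail}, $\Pr(|Z-S|\ge\eta\lambda)\le e^{-3\lambda^2}$ for large $n$. Hence
\[
\Pr(\pm S\ge(1+\eta)\lambda)-e^{-3\lambda^2}\le\Pr(\pm Z\ge\lambda)\le\Pr(\pm S\ge(1-\eta)\lambda)+e^{-3\lambda^2}.
\]
Apply Eq.~\eqref{eq:mdp} and let $\eta\to0$.
\end{proof}

Finally, we pass from the logarithm to the size itself.

\begin{corollary}\label{cor:size}
Under the assumptions of Theorem~\ref{thm:sharp}, let $Q=|L_t(\x)|/\E|L_t(\x)|$.
\begin{enumerate}
\item[(i)] If $t=o(\sqrt n)$, then $\E|L_t(\x)|=(1+o(1))e^\mu$, and $(Q-1)/\sigma$ converges in distribution to $\mathcal N(0,1)$. If also $\lambda\to\infty$ and $\lambda=o(\sqrt n/t)$, then
\[
\Pr\big(\pm(Q-1)\ge\lambda\sigma\big)=e^{-(1+o(1))\lambda^2/2}.
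\]
\item[(ii)] If $t/\sqrt{(m-1)n}\to\beta\in(0,\infty)$, then $\ln Q$ converges in distribution to $\mathcal N(-\beta^2/2,\beta^2)$.
\item[(iii)] If $t/\sqrt n\to\infty$, then $Q\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $Q=e^{\sigma Z}/\E e^{\sigma Z}$. Suppose first that $\sigma$ is bounded. Theorem~\ref{thm:all} gives Gaussian tails for $Z$ as long as $\sigma|Z|\le t$. The remaining event has probability at most $Ce^{-cn}$, and always $\sigma|Z|\le t\ln(mn^2)=o(n)$. Therefore $\E[(1+Z^2)e^{2\sigma|Z|}]$ is bounded.

In case (i), $\sigma\to0$ and $\E Z=0$, so $\E e^{\sigma Z}=1+O(\sigma^2)$. Thus $(Q-1)/\sigma-Z\to0$ in probability. Since $\lambda\sigma\to0$, the event $\pm(Q-1)\ge\lambda\sigma$ has the form $\pm Z\ge(1+o(1))\lambda$. Now apply Theorem~\ref{thm:sharp}. In case (ii), the variables $e^{\sigma Z}$ are uniformly integrable, so $\E e^{\sigma Z}\to e^{\beta^2/2}$, and the claim follows.

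In case (iii), for every fixed $A$ we have $\E e^{\sigma Z}\ge e^{A\sigma}\Pr(Z\ge A)$, and this probability has a positive limit. Hence $\sigma^{-1}\ln\E e^{\sigma Z}\to\infty$. As $Z$ is bounded in probability, $\ln Q\to-\infty$ in probability.
\end{proof}

\begin{remark}\label{rem:compare}
For $t=1$ we have $\sigma\,\E|L_1(\x)|=(1+o(1))(m-1)^{3/2}n^{3/2}/m$. So if $\gamma\to\infty$ and $\gamma=o(\sqrt n)$, Corollary~\ref{cor:size}(i) shows that the probability in Eq.~\eqref{eq:WW} equals
\[
\exp\Big(-(1+o(1))\frac{(m^2+1)^2}{(m-1)^3}\cdot\frac{\gamma^2}2\Big).
\]
The factor $(m^2+1)^2/(m-1)^3$ exceeds $10$ for all $m\ge3$. This is a direct check for $m\le6$, and the factor is always larger than $m+3$. For $m=2$ and the same range of $\gamma$, a one-sided deviation of $\gamma n\sqrt{n-1}$ has probability $e^{-(2+o(1))\gamma^2}$, which matches the bound of~\cite{WW}.
\end{remark}

\section{Conclusion}\label{sec:concl}

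For a fixed alphabet and a uniformly random center, we proved that $\ln|L_t(\x)|$ is concentrated at scale $t/\sqrt n$ for every radius. For $t=o(n)$, its fluctuations are, to first order, those of a multiple of the number of runs, and this determines its limit law and its moderate deviations. Two questions remain. We have no limit law when $t$ is linear in $n$, where Theorem~\ref{thm:all} need not be sharp. Also, we did not make the constants of that theorem explicit, so for $t=1$ and a given moderate $n$ the inequalities of~\cite{WW} are still the ones to use for numerical bounds.

\begin{thebibliography}{99}

\bibitem{ABGHK} N. Alon, G. Bourla, B. Graham, X. He, and N. Kravitz, \emph{Logarithmically larger deletion codes of all distances}, arXiv:2209.11882.

\bibitem{BEY} D. Bar-Lev, T. Etzion, and E. Yaakobi, \emph{On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric}, IEEE Trans. Inform. Theory \textbf{69} (2023), no.~4, 2324--2340.

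\bibitem{CKW} A. Cassis, T. Kociumaka, and P. Wellnitz, \emph{Optimal algorithms for bounded weighted edit distance}, Proc. FOCS, 2023; arXiv:2305.06659.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{HY} L. He and M. Ye, \emph{The size of Levenshtein ball with radius 2: expectation and concentration bound}, Proc. IEEE ISIT, Taipei, 2023.

\bibitem{JS} S. Janson and W. Szpankowski, \emph{Hidden words statistics for large patterns}, arXiv:2003.09584.

\bibitem{Lev} V. I. Levenshtein, \emph{Binary codes capable of correcting deletions, insertions, and reversals}, Soviet Physics Dokl. \textbf{10} (1966), 707--710.

\bibitem{SD} F. Sala and L. Dolecek, \emph{Counting sequences obtained from the synchronization channel}, Proc. IEEE ISIT, 2013.

\bibitem{WW} G. Wang and Q. Wang, \emph{On the size distribution of the fixed-length Levenshtein balls with radius one}, Des. Codes Cryptogr. (2024); arXiv:2204.02201.

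\bibitem{XSG} Y. Xi, Y. Sun, and G. Ge, \emph{On the fixed-length-burst Levenshtein ball with unit radius}, arXiv:2506.07817.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:random}}\label{app}

We construct a potential that detects repetitive factors, and then use the standard Foster--Lyapunov drift argument.

Place a source head and a target head at a common position $a\ge0$. A \emph{program} is a sequence of moves of three kinds:
\begin{itemize}
\item a \emph{skip} advances the source by one position and has weight $1/10$;
\item a \emph{pass} advances the target by one position and has weight $9/80$;
\item a \emph{copy} advances both heads by one position and has weight $9/8$.
\end{itemize}
The weight of a program is the product of the weights of its moves. A program is \emph{valid} if it does not end with a skip and if, after each copy, the source is strictly to the left of the target and both point to equal symbols of $\x$. Let $V_i$ be the total weight of the valid programs, over all starting positions $a<i$, whose target ends at $i$. Then $V_0=0$, and $V_i$ depends only on $\x_{[1,i]}$.

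A valid program ending at $i+1$ consists of a valid or empty program ending at $i$, some skips, and a final pass or copy. Given $\x_{[1,i]}$, the final copy is valid with probability at most $1/m\le1/2$. Therefore
\begin{equation}\label{eq:drift}
\E[V_{i+1}\mid\x_{[1,i]}]\le(V_i+1)\cdot\frac{10}9\Big(\frac9{80}+\frac9{16}\Big)=\frac34(V_i+1).
\end{equation}
By induction, $\E V_i\le3$.

Suppose that the factor of length $r$ ending at $i$ has self-distance $k\le r/100$. Its $r-k$ pairs define a valid program with $r-k$ copies, $k$ passes and at most $k$ skips. Thus
\begin{equation}\label{eq:detect}
V_i\ge(9/8)^r100^{-k}\ge e^{r/15},
\end{equation}
because $\ln(9/8)-(\ln100)/100>0.07$. Markov's inequality now gives (i).

For (ii), let $\tau_{k+1}$ be the first $i\in[\tau_k+1,n]$ with $V_i\le6$, or $n$ if there is none. If $\tau_k<n$, then $V_{\tau_k}\le6<e^{27/15}$. So by Eq.~\eqref{eq:detect}, no repetitive factor of length at least $27$ ends at $\tau_k$.

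For the tail bound, we may assume that $j\ge1$ and $\tau_k+j<n$. The right side of Eq.~\eqref{eq:drift} is at most $21/4$ when $V_i\le6$, and at most $\frac78V_i$ when $V_i>6$. Hence, by induction on $j$,
\[
\E\big[V_{\tau_k+j}\,\mathbf 1\{\tau_{k+1}-\tau_k\ge j\}\mid\F_k\big]\le\frac{21}4\Big(\frac78\Big)^{j-1}.
\]
If $\tau_{k+1}-\tau_k>j$, then $V_{\tau_k+j}>6$. By Markov's inequality, this event has conditional probability at most $(7/8)^j$. \qed

\end{document}
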